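\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{asp}[thm]{Assumption}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\def\eps{\varepsilon}
\def\d{\mathrm{d}}
\def\D{\mathrm{D}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\Tr{\operatorname{Tr}}
\def\Var{\operatorname{Var}}
\def\Law{\operatorname{Law}}
\def\diag{\operatorname{diag}}
\def\Id{\mathrm{Id}}
\def\op{\mathrm{op}}
\def\sF{\mathrm{F}}
\def\dist{\mathsf{dist}}
\def\MF{\Phi_{\mathrm{DMFT}}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cD{\mathcal{D}}
\def\e{\mathbf{e}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\X{\mathbf{X}}
\def\1{\mathbf{1}}
\def\btheta{\boldsymbol{\theta}}

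\title[Finite-size error and fluctuations of multi-pass SGD]
{Finite-size error and Gaussian fluctuations of multi-pass Stochastic Gradient
Descent in multi-index models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fan and Wang proved a law of large numbers for multi-pass Stochastic Gradient
Descent (SGD) in multi-index models: when the sample size $n$ and dimension $d$
grow proportionally and the batch size $\kappa$ is sub-linear, observables
converge over a fixed number of epochs to the solution of a Poisson-driven system
of dynamical mean-field equations. Their theorem gives no rate and does not
describe the fluctuations.

We obtain both. For smooth losses, the bias of the mean-field prediction is at
most $d^{o(1)}(\kappa/n+\mu_3/\sqrt d)$, where $\mu_3$ is the skewness of the
data, and both terms are attained. The fluctuations satisfy a central limit
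theorem at scale $d^{-1/2}$, with a variance that is the same for all batch sizes
$\kappa=o(n)$ and all laws of the data entries. In particular, $\kappa=\sqrt n$
is the threshold at which the batch size becomes visible above the noise. Without
additional smoothness we obtain a polynomial rate, valid for $c\log d$ epochs.
The proofs show that one run of SGD is close in law to a union of independent
smaller runs.
\end{abstract}

\maketitle

\section{Introduction}

Stochastic Gradient Descent (SGD) \cite{RM51} is usually run with small batches
and for several passes over the training set. Each iterate then depends on the
samples that will be used to update it, and this dependence does not disappear in
high dimensions. We study it for the empirical risk
\begin{equation}\label{eq:risk}
\sum_{i=1}^n L\big(\sigma(\x_i^\top\btheta),y_i\big)+\sum_{j=1}^d G(\theta_j),
\qquad y_i=\sigma^*(\x_i^\top\btheta^*,\eps_i),
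\end{equation}
where $\btheta\in\R^{d\times k}$ has rows $\theta_j$,
$\btheta^*\in\R^{d\times k^*}$, and $n\asymp d$.

For batch sizes $\kappa\asymp n^\alpha$ with $\alpha\in[0,1)$, Fan and Wang
\cite[Theorem 2.7]{FW26} showed that the empirical laws of the coordinates and
predictions of SGD converge almost surely, over any fixed number of epochs, to a
limit given by dynamical mean-field theory (DMFT). The limit does not depend on
$\alpha$. Their proof sends $n,d\to\infty$ before removing a time discretization,
and so leaves open how accurate the limit is for a given $(n,d,\kappa)$, for how
long it remains accurate, and how much the overlap or the loss varies from one run
to another. This paper addresses these questions.

\subsection{Summary of results}

Let $\Phi$ be an average over coordinates or samples of a function of the SGD
trajectory, and let $\MF$ be its mean-field prediction.

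\begin{enumerate}[1.]
\item \emph{Sharp rate} (Theorem \ref{thm:rate}(a)). For smooth losses, and up to
factors $d^{o(1)}$, the fluctuations of $\Phi$ are at most $d^{-1/2}$ and its
bias is at most $\kappa/n+\mu_3/\sqrt d$, where $\mu_3$ bounds the standardized
third moments of the data. Thus single-sample SGD on symmetric data has bias
$d^{-1+o(1)}$. None of the three terms can be improved.

\item \emph{Central limit theorem} (Theorem \ref{thm:clt}). For i.i.d.\
initialization, signal and noise, the centered observable, multiplied by
$\sqrt d$, has a Gaussian limit. Its variance depends neither on the batch size
$\kappa=o(n)$ nor on the law of the data entries. If $\mu_3=0$ and $\alpha<1/2$,
one may center at $\MF$. This is false for every $\alpha\ge1/2$.

\item \emph{Growing time horizon} (Theorem \ref{thm:rate}(b)). Under the
smoothness assumed in \cite{FW26}, the error is polynomially small for every
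$\alpha<1$, and remains so for $c\log d$ epochs.
\end{enumerate}

The first two results need six derivatives of the gradient maps, where
\cite{FW26} needs two. We construct the limiting variance and bound the speed of
convergence to it, but do not give a closed formula. We treat SGD itself, and not
the diffusion approximation that is also studied in \cite{FW26}.

\subsection{Related literature and technical innovations}

For one-pass SGD the overlaps follow a closed equation \cite{SS95}, and diffusive
corrections are known \cite{BGJ22}. For multi-pass SGD on least squares, quadratic
observables concentrate around the solution of a Volterra equation \cite{PPAP25}.
For non-linear models, DMFT was established for gradient flow in \cite{CCM21}, for
SGD with $\kappa\asymp n$ in \cite{GTM24}, and for the diffusion approximation of
SGD in \cite{FW26,NI26}.

The closest quantitative result is that of Bosch \cite{Bos26}, who obtains the
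rate $n^{-1/2}$ for a fixed number of iterations of gradient descent or
mini-batch SGD with smooth non-convex losses and Gaussian data. Panahi
\cite{Pan26} studies finite-size corrections for a fixed number of iterations by
a Gaussian comparison. Leave-one-out and cavity analyses of first-order methods
appear in \cite{BHX25,Han25,DGPZ26}, and rates for asymmetric Langevin spin
glasses in \cite{AH26}. The bounds for iterative algorithms deteriorate with the
number of iterations, and do not reach the $n/\kappa$ iterations in one epoch of
SGD. To our knowledge, no rate or fluctuation theorem was available in the
non-linear setting of \cite{FW26}. Our argument has three main ingredients.

\begin{itemize}
\item \emph{Approximate additivity.} We show that $d\Phi$ is, up to an error
$d^{o(1)}$ in a smooth metric, the sum of $L$ independent copies of the same
quantity for a problem $L$ times smaller (Lemma \ref{lem:split}). Doubling
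repeatedly gives the rate, and halving repeatedly gives the central limit
theorem. The DMFT equations are never analyzed: the theorem of Fan and Wang is
used only to identify a limit. Interpolating between a system and independent
subsystems is the idea of Guerra and Toninelli \cite{GT02}, and deducing
normality from a distributional recursion is classical \cite{NR04}. The
difficulty specific to SGD is that fixed batch sizes couple the subsystems.

\item \emph{A response bound independent of the number of steps.} Some samples
are visited an unbounded number of times, and the sum of the norms of the
one-step linearized updates has order $n/\kappa$ per epoch. We nevertheless bound
the operator norm of the entire linear response by $d^{o(1)}$ (Lemma
\ref{lem:response}). Schatten norms were used for random matrix products in
\cite{HNTW22}; here we apply the Lieb--Thirring inequality to the input--output
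map of the linearized algorithm.

\item \emph{Diagram bounds.} Derivatives of $\Phi$ are sums over graphs whose
edges carry response kernels. We bound all of them at once (Lemma
\ref{lem:diagram}) by combining a leave-one-out argument with the graph-sum
inequality of Bai--Silverstein and Mingo--Speicher \cite{BS10,MS12}.
\end{itemize}

\subsection*{Notational conventions}
The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_\sF$ and $\|\cdot\|_\op$ are the
Frobenius and operator norms, and $\otimes$ is the outer product. The data matrix
$\X\in\R^{n\times d}$ has rows $\x_i$. Constants $C,c>0$ may change between
lines. They may depend on the constants in the assumptions, but not on
$n,d,\kappa$ or, unless it is declared fixed, on the horizon $T$.

\section{Main results}

\subsection{Model and dynamics}

Set $f(\xi,w^*,\eps)=\partial_1L(\sigma(\xi),\sigma^*(w^*,\eps))\nabla\sigma(\xi)$
and $g=\nabla G$. Starting from $\bar\btheta^0=\btheta^0$, SGD on \eqref{eq:risk}
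is the iteration
\begin{equation}\label{eq:SGD}
\bar\btheta^{m}=\bar\btheta^{m-1}-\eta^m\bigg(\frac1\kappa\sum_{i\in S^m}
\x_i\otimes f(\x_i^\top\bar\btheta^{m-1},\x_i^\top\btheta^*,\eps_i)
+\frac1n\,g(\bar\btheta^{m-1})\bigg),
\end{equation}
where $g$ acts on each row, and $S^1,S^2,\ldots$ are uniform subsets of $[n]$ of
size $\kappa$, independent of one another and of everything else. We measure time
in epochs, writing $\btheta^t=\bar\btheta^{\lfloor tn/\kappa\rfloor}$.

\begin{asp}[Batch size and learning rate]\label{asp:SGD}
We have $1\le\kappa\le n$ and $\eta^m=\kappa\,\bar\eta^{m\kappa/n}$, where
$t\mapsto\bar\eta^t$ is a fixed positive, bounded and Lipschitz function on
$[0,\infty)$.
\end{asp}

This is the critical scaling of \cite{FW26}, with their constant $\bar\kappa$ set
to $1$ by rescaling time and $\bar\eta$.

\subsection{Model assumptions}

\begin{asp}[Data]\label{asp:data}
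The integers $k,k^*$ are fixed, $\gamma=n/d$ lies in a fixed compact subset of
$(0,\infty)$, and there are constants $C_q$ for which the following hold for all
$q\ge2$.
\begin{enumerate}[(a)]
\item The entries of $\X$ are independent, with $\E x_{ij}=0$,
$\E x_{ij}^2=1/d$ and $\E|x_{ij}|^q\le C_qd^{-q/2}$.
\item The pairs $(\theta_j^0,\theta_j^*)$ and the variables $\eps_i$, which we
call the \emph{marks}, are independent of one another and of $\X$. Each has a
finite moment generating function near $0$, and
$d^{-1}\sum_j\E\|(\theta_j^0,\theta_j^*)\|^q+n^{-1}\sum_i\E|\eps_i|^q\le C_q$.
\end{enumerate}
\end{asp}

Deterministic marks are allowed, so the marks of \cite{FW26} are covered by
conditioning on them. We write $\mu_3=\max_{i,j}|\E(\sqrt d\,x_{ij})^3|$.

\begin{asp}[Loss and regularizer]\label{asp:loss}
The functions $f,g$ are of class $C^2$, with bounded first and second
derivatives.
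\end{asp}

This is the condition of \cite{FW26}. We call a continuous function
\emph{smooth} if it is of class $C^6$ in all arguments other than $\eps$, and it
and these derivatives grow at most polynomially in all arguments.

\subsection{Definition of the DMFT limit}

We recall the system of \cite[Section 2.3]{FW26}. Its parameters are $\gamma$ and
the laws of $(\theta^0,\theta^*)$ and $\eps$. Take these variables, a rate-one
Poisson process $z$, and centered Gaussian processes $u$ and $(w,w^*)$ with
covariances $C_f$ and $C_\theta$, all independent. Abbreviate
$f^t=f(\xi^t,w^*,\eps)$, and likewise for the Jacobians $\D_\xi f^t$ and
$\D_{w^*}f^t$. With $x^{[t]}$ the restriction of a path to $[0,t]$, the equations
are
\begin{align*}
\theta^t&=\theta^0-\int_0^t\bar\eta^r\big(\gamma\Gamma^r\theta^r+g(\theta^r)
+\gamma R_f^r(\theta^{[r]})+\gamma R_f^{r,*}\theta^*\big)\d r+\sqrt\gamma\,u^t,\\
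\xi^t&=w^t-\int_0^t\bar\eta^rR_\theta^{t,r}f^{r-}\,\d z^r,\\
r_\theta^{t,s}&=\Id-\int_s^t\bar\eta^r\big[(\gamma\Gamma^r+\D g(\theta^r))
r_\theta^{r,s}+\gamma R_f^r(r_\theta^{[r],s})\big]\d r
\quad(t\ge s),\qquad r_\theta^{t,s}=0\quad(t<s),\\
r_f^{t,*}&=\D_{w^*}f^t-\D_\xi f^t\int_0^t\bar\eta^rR_\theta^{t,r}r_f^{r-,*}\,\d z^r,\\
r_f^t(x^{[t]})&=-\D_\xi f^t\int_0^t\bar\eta^rR_\theta^{t,r}
\big(r_f^{r-}(x^{[r]})+\D_\xi f^{r-}x^r\big)\d z^r,\qquad x\in L^4([0,T],\R^k).
\end{align*}
They are closed by $R_\theta=\E r_\theta$, $R_f=\E r_f$, $R_f^*=\E r_f^*$,
$\Gamma^t=\E\,\D_\xi f^t$, and
\[
C_\theta^{t,s}=\E[\theta^t\otimes\theta^s]\ \ (t,s\in[0,T]\cup\{*\}),\qquad
C_f^{t,s}=\E\Big[\int_0^t\bar\eta^rf^{r-}\d z^r\otimes
\int_0^s\bar\eta^rf^{r-}\d z^r\Big].
\]
By \cite[Theorem 2.6]{FW26} there is a solution for every $T$, unique in the class
specified there. We use the following special case of their convergence theorem.

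\begin{thm}[{Fan and Wang \cite[Theorem 2.7(a)]{FW26}}]\label{thm:FW}
Let Assumptions \ref{asp:SGD} and \ref{asp:loss} hold, with $\kappa=1$, i.i.d.\
$\cN(0,1/d)$ data entries, and $n/d\to\gamma$. Suppose the marks are independent
of $\X$, and their empirical laws converge almost surely in every Wasserstein
distance to laws with finite moment generating functions near $0$. Then for fixed
$t_1,\ldots,t_p$, the empirical laws of
$(\theta_j^{t_1},\ldots,\theta_j^{t_p},\theta_j^*)$ and
$(\x_i^\top\btheta^{t_1},\ldots,\x_i^\top\btheta^{t_p},\x_i^\top\btheta^*,\eps_i)$
converge almost surely in Wasserstein-2 to the laws of
$(\theta^{t_1},\ldots,\theta^{t_p},\theta^*)$ and
$(\xi^{t_1},\ldots,\xi^{t_p},w^*,\eps)$.
\end{thm}

\subsection{Rate of convergence and fluctuations}

Fix $p\ge1$ and real test functions $\psi,\phi$. For $t_1,\ldots,t_p\in[0,T]$, set
\begin{align*}
\Phi&=\frac1d\sum_{j=1}^d\psi(\theta_j^{t_1},\ldots,\theta_j^{t_p},\theta_j^*)
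+\frac1d\sum_{i=1}^n\phi(\x_i^\top\btheta^{t_1},\ldots,\x_i^\top\btheta^{t_p},
\x_i^\top\btheta^*,\eps_i),\\
\MF&=\E\,\psi(\theta^{t_1},\ldots,\theta^{t_p},\theta^*)
+\gamma\,\E\,\phi(\xi^{t_1},\ldots,\xi^{t_p},w^*,\eps).
\end{align*}
Here the DMFT system is evaluated at $\gamma=n/d$, with the laws
$d^{-1}\sum_j\Law(\theta_j^0,\theta_j^*)$ and $n^{-1}\sum_i\Law(\eps_i)$.
Moments will be taken on the event $\cE=\{\|\X\|_\op\le C_0\}$, where $C_0$ is a
large constant. Its complement has probability $O(d^{-D})$ for every $D$.

\begin{thm}\label{thm:rate}
Let Assumptions \ref{asp:SGD}--\ref{asp:loss} hold. For all $q\ge1$ and $\iota>0$
there is a constant $C$ such that the following hold whenever $d\ge C$,
$1\le\kappa\le n$, $1\le T\le\log d$ and $t_1,\ldots,t_p\in[0,T]$.
\begin{enumerate}[(a)]
\item If $f,g,\psi,\phi$ are smooth, then
\begin{align}
\E\big[\,|\Phi-\E[\Phi\mid\cE]|^q\,\big|\,\cE\big]^{1/q}
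&\le Ce^{CT}d^{-1/2+\iota},\label{eq:fluct}\\
\big|\E[\Phi\mid\cE]-\MF\big|
&\le Ce^{CT}d^{\iota}\Big(\frac\kappa n+\frac{\mu_3}{\sqrt d}\Big).\label{eq:bias}
\end{align}
\item Assume instead only that $\psi,\phi$ are pseudo-Lipschitz, meaning that
$|\psi(x)-\psi(y)|\le C'\|x-y\|(1+\|x\|+\|y\|)$ and likewise for $\phi$. Then for
a constant $c>0$ not depending on $q$ or $\iota$,
\[
\E\big[\,|\Phi-\MF|^q\,\big|\,\cE\big]^{1/q}
\le Ce^{CT}d^\iota\Big(\frac1{\sqrt d}+\frac\kappa n\Big)^c.
\]
\end{enumerate}
\end{thm}

If $\kappa\le n^\alpha$ with $\alpha<1$, then taking $\iota$ small in part (b)
gives an error $O(d^{-c'})$ up to time $T=c'\log d$, for some $c'>0$. Our second
theorem identifies the fluctuations.

\begin{thm}\label{thm:clt}
Let Assumptions \ref{asp:SGD}--\ref{asp:loss} hold, let $f,g,\psi,\phi$ be smooth,
and fix $t_1,\ldots,t_p$. Suppose that the $(\theta_j^0,\theta_j^*)$ are i.i.d.\
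and the $\eps_i$ are i.i.d., with fixed laws. There is a continuous function
$V:(0,\infty)\to[0,\infty)$, depending neither on $\kappa$ nor on the law of $\X$,
with the following property. If $d\to\infty$, $n/d\to\gamma_\infty$ and
$\kappa/n\to0$, then
\[
\sqrt d\,\big(\Phi-\E[\Phi\mid\cE]\big)\Rightarrow\cN\big(0,V(\gamma_\infty)\big),
\]
and $d\Var[\Phi\mid\cE]=V(n/d)+O((\kappa/n)^\beta)$ for every $\beta<1/2$. If in
addition $\mu_3=0$ and $\kappa\le n^\alpha$ for some $\alpha<1/2$, then
\begin{equation}\label{eq:cltMF}
\sqrt d\,\big(\Phi-\MF\big)\Rightarrow\cN\big(0,V(\gamma_\infty)\big).
\end{equation}
\end{thm}

\begin{remark}
Linear combinations of observables are again observables. Hence the overlaps
$d^{-1}\btheta^{t\top}\btheta^*$, the correlations
$d^{-1}\btheta^{t\top}\btheta^s$ and smooth training losses, at finitely many
times, are jointly asymptotically normal.
\end{remark}

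\section{Discussion}

\subsection{The threshold $\kappa=\sqrt n$}

Consider least squares with zero labels: $k=1$, $f(\xi,w^*,\eps)=\xi$, $g=0$ and
$\bar\eta\equiv1$. Take Gaussian data, $\btheta^0\sim\cN(0,\Id)$ and
$\Phi=d^{-1}\btheta^{1\top}\btheta^0$. Let $\delta=\kappa/n$ with $1/\delta$ an
integer, and $W=\X^\top\X$. Averaging over the batches gives
$\E[\btheta^1\mid\X,\btheta^0]=(\Id-\delta W)^{1/\delta}\btheta^0$. So on $\cE$,
\[
\E[\Phi\mid\X]=\frac1d\Tr e^{-W}-\frac{\delta}{2d}\Tr W^2e^{-W}+O(\delta^2),
\qquad \frac1d\Tr W^2e^{-W}\ge e^{-C_0^2}\Big(\frac1d\Tr W\Big)^2 .
\]
By \eqref{eq:bias} with $\kappa=1$, the mean of the first term is within
$d^{-1+o(1)}$ of $\MF$. Thus for $\kappa\asymp n^\alpha$ with $0<\alpha<1$ the bias
has exact order $\kappa/n$, and \eqref{eq:cltMF} fails for $\alpha\ge1/2$. In the
same example $\Var[\Phi\mid\X]\ge2d^{-2}\Tr(\Id-\delta W)^{2/\delta}\ge c/d$ on
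$\cE$. Hence $V>0$ and the exponent in \eqref{eq:fluct} is optimal.

\subsection{Skewed data}

Take $\theta_j^0=1$ for all $j$, i.i.d.\ data entries, $t_1=0$, $\psi=0$ and
$\phi=\xi^3$. Then $\MF=0$, whereas $|\E\Phi|=\gamma\mu_3/\sqrt d$. So the second
term of \eqref{eq:bias} is also attained. At scale $d^{-1/2}$, the law of the data
entries can shift $\Phi$, but by Theorem \ref{thm:clt} it has no other effect.

\section{Conclusion}

The mean-field limit of multi-pass SGD has a Gaussian correction of order
$d^{-1/2}$, and deterministic corrections due to the batch size and to the
skewness of the data. It remains open to express $V$ through a linearization of
the DMFT equations, and to determine how much smoothness the sharp rate requires.

\appendix

\section{Response kernels and diagram bounds}\label{sec:A}

This section bounds the derivatives of $d\Phi$ for a class of systems large enough
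to contain all of our interpolations. Throughout, $n\asymp d$, $d$ is large, and
$1\le T\le\log d$.

\subsection{Admissible systems}

Append $\btheta^*$ to $\btheta$ as additional columns and pad $f,g$ with zeros, so
that the state lies in $\R^{d\times K}$ with $K=k+k^*$. A \emph{site} $v$ is either
a sample $i\in[n]$ or a coordinate $j\in[d]$; the letters $i$ and $j$ are reserved
for these two kinds. Put
\[
f_i=f(\cdot,\eps_i),\quad\psi_i=\phi(\cdot,\eps_i),\qquad
\x_j=\e_j,\quad f_j=g,\quad\psi_j=\psi .
\]
From now on superscripts count steps. We consider the recursions
\begin{equation}\label{eq:system}
\btheta^m=\btheta^{m-1}-\sum_v\tau_v^m\,\x_v\otimes f_v(\x_v^\top\btheta^{m-1}),
\qquad m=1,\ldots,M.
\end{equation}
A \emph{node} is a pair $a=(v,m)$ with $0\le m\le M+1$. We write $a\in v$, $m_a=m$,
$\x_a=\x_v$, $f_a=f_v$, $\tau_a=\tau_v^m$ and $\xi_a=\x_v^\top\btheta^{m-1}$, with the
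conventions $\tau^0=\tau^{M+1}=0$ and $\btheta^{-1}=0$. For fixed observation steps
$m_1,\ldots,m_p\ge1$, the observable is
\[
\Psi=\sum_v\psi_v(\xi_{(v,m_1)},\ldots,\xi_{(v,m_p)}).
\]
For SGD, $\Psi=d\Phi$.

\begin{defi}
Let $\Lambda\ge1$. The system \eqref{eq:system} is \emph{admissible} if:
\begin{enumerate}[(a)]
\item The entries of $\X$ are independent and centered, with
$\E|x_{ij}|^q\le C_qd^{-q/2}$. The marks are independent of $\X$, and each has
$L^q$ norm at most $C_{q,\iota}d^\iota$ for all $q\ge1$, $\iota>0$.
\item $M\le CTd$. The vectors $\tau^1,\ldots,\tau^M$ have entries in $[0,C]$, and
are independent of one another, of $\X$ and of the marks. The entries
$\tau_j^m=h_m$ are deterministic, and
$\sum_m(h_m+\max_i\P[\tau_i^m\ne0])\le CT$.
\item Each $f_v$ is $C$-Lipschitz, with $\|f_i(0)\|\le C(1+|\eps_i|)$ and
$\|g(0)\|\le C$. The derivatives of $f_v,\psi_v$ of orders $0$ to $6$ are
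continuous and bounded by $\Lambda$ times a fixed polynomial in the norm of the
arguments, including $\eps_i$.
\end{enumerate}
\end{defi}

SGD with smooth $f,g,\psi,\phi$ is admissible, with $\Lambda$ constant. (We let
$\Lambda$ grow only for Theorem \ref{thm:rate}(b).) Admissibility is preserved if
the $x_{ij}$, $\tau_i^m$ or $h_m$ are multiplied by deterministic factors in
$[0,1]$, or if boundedly many prescribed $\tau_i^m$ are increased by $O(1)$.

We use a moment version of stochastic domination \cite{EKY13}. Write $U\prec B$ or
$U=O_\prec(B)$ if $\|U\|\le YB$, where for some $c$ and all $q\ge1$, $\iota>0$,
\[
\|Y\|_{L^q}\le C_{q,\iota}\,e^{C_{q,\iota}T}\Lambda^cd^\iota,
\]
uniformly over admissible systems and all free indices. This relation is preserved
by products of boundedly many factors, by maxima over $d^{O(1)}$ indices, by
conditional expectations when $B$ is deterministic, and by integration over an
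interpolation parameter. We use repeatedly the standard moment bounds
\begin{equation}\label{eq:LDE}
\sum_lc_lz_l\prec\frac{\|c\|}{\sqrt d},\qquad
\sum_{l,l'}c_{ll'}z_lz_{l'}\prec\frac1d\Big(\|c\|_\sF+\sum_l|c_{ll}|\Big),
\end{equation}
valid for a row or column $\z$ of $\X$ and coefficients independent of $\z$.

{\bf Cutoff.} For $C_0$ large, $\P[\cE^c]\le C_Dd^{-D}$ for all $D$: truncate the
entries at $d^{-1/4}$ and apply the tail bounds of \cite[Section 3]{BvH16}. Let
$\chi$ be the indicator of $\{\|\X\|_\op\le C_0+1\}$, convolved in each entry with
the same smooth density supported on $[-(nd)^{-1/2},(nd)^{-1/2}]$. Then $\chi=1$ on
$\cE$, $\chi=0$ if $\|\X\|_\op>C_0+2$, $\chi$ is invariant under permutations of
rows and of columns, and its derivatives of fixed order are $d^{O(1)}$. Every
system below is run with $\chi(\X)\X$ in place of $\X$. By Lemma
\ref{lem:response} and the derivative formulas in Section \ref{sec:diagrams}, all
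quantities that we consider, and their derivatives in $\X$, are $\prec d^{C}$.
Thus $\cE^c$ contributes $O_\prec(d^{-D})$ for every $D$ to each identity, and so
does enlarging $C_0$. We omit these terms and suppress $\chi$.

{\bf Slices.} A \emph{slice} is either the set of all nodes at one step, or, for
some $l\ge1$, the set of nodes $(i,m)$ such that $m$ is the $l^\text{th}$ step with
$\tau_i^m\ne0$. Slices do not depend on $\X$. A slice $\pi$ has at most one node at
each site. So a family $u=(u_a)$ restricts to a vector $u^\pi$ indexed by sites,
with zeros where $\pi$ has no node, and a kernel $(J_{ab})$ restricts to matrices
$J^{\pi\pi'}$. Set $\|u\|_*=\max_\pi\|u^\pi\|$.

The number of visits to a sample is a sum of independent Bernoulli variables of
total mean at most $CT$, and so is $\prec1$. Give weight $\lambda_\pi=h_m$ to the
slice at step $m$, and $\lambda_\pi=1$ to each non-empty slice of the second kind.
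Then
\begin{equation}\label{eq:slice}
\tau_a=\sum_{\pi\ni a}\lambda_\pi c_a^\pi,\qquad 0\le c_a^\pi\le C,\qquad
\sum_\pi\lambda_\pi\prec1,
\end{equation}
where the coefficients depend only on $\tau$.

\subsection{The response kernel}

Let $Q_{ab}=\x_a^\top\x_b\,\1\{m_a>m_b\}$. Let $y^{\rm in}$ equal $\theta_j^0$ at the
nodes $(j,0)$ and vanish elsewhere. Viewing $\tau$ as a diagonal operator,
\eqref{eq:system} reads
\begin{equation}\label{eq:gram}
\xi=Q\big(y^{\rm in}-\tau f(\xi)\big).
\end{equation}
A family $A=(A_a)$ of $K\times K$ matrices is \emph{adapted} if $\|A_a\|_\op\le C$
and $A_a$ is determined by $\tau^1,\ldots,\tau^{m_a}$ and by variables independent
of $\tau$. Since $Q$ is strictly triangular, there is a unique kernel $J=J[A]$ with
\[
J=Q-Q\tau AJ=Q-J\tau AQ .
\]
The equation $u=r-Q\tau Au$ has the solution $u=r-J\tau Ar$.

\begin{lem}\label{lem:response}
If $A$ is adapted, then $\max_{\pi,\pi'}\|J^{\pi\pi'}\|_\op\prec1$. Consequently
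$\|J\tau u\|_*\prec\|u\|_*$ for all families $u$, and $\|\xi\|_*\prec\sqrt d$.
\end{lem}
\begin{proof}
Fix two steps $m',m''$. Set $\nu_v^m=1$ at these steps, and otherwise
$\nu_i^m=\1\{\tau_i^m\ne0\}$ and $\nu_j^m=h_m$. Each $J^{\pi\pi'}$ is a submatrix of
$\nu^{1/2}J\nu^{1/2}$ for a suitable choice of $m',m''$, so it suffices to bound
the norm of the latter. Write $\E_\tau$ for expectation over $\tau$ alone.

Let $B_m$ send $u\in\R^{d\times K}$ to $((\nu_v^m)^{1/2}\x_v^\top u)_v$. Then
$\|B_m\|_\op\le C$ and $\sum_m\|\E_\tau B_m^\top B_m\|_\op\le CT$. Let $\tilde A_m$
be block diagonal with the bounded blocks $(\tau_v^m/\nu_v^m)A_{(v,m)}$, where
$0/0=0$. Given inputs $y^m$, set $u^{-1}=0$ and
\[
o^m=B_mu^{m-1},\qquad u^m=u^{m-1}+B_m^\top(y^m-\tilde A_mo^m).
\]
Then $o=\nu^{1/2}J\nu^{1/2}y$. Expanding the square gives
\[
\|u^m\|^2+\|o^m\|^2\le\|u^{m-1}\|^2+C\|B_mu^{m-1}\|^2+C\|y^m\|^2 .
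\]
Let $\cL_m$ be the linear map $(y^0,\ldots,y^m)\mapsto(u^m,o^0,\ldots,o^m)$, and let
$P_m=B_m^\top B_m\oplus0$. The last inequality says that
\[
\cL_m^\top\cL_m\preceq\cL_{m-1}^\top(\Id+CP_m)\cL_{m-1}\oplus C\,\Id .
\]
The Lieb--Thirring inequality \cite{LT76} states that $\Tr(SS')^r\le\Tr S^rS'^r$
for positive semidefinite $S,S'$ and integers $r\ge1$. Since
$(\Id+CP_m)^r\preceq\Id+C_rP_m$, it yields
\[
\Tr(\cL_m^\top\cL_m)^r\le
\Tr\big[(\cL_{m-1}\cL_{m-1}^\top)^r(\Id+C_rP_m)\big]+C_rd .
\]
Under $\E_\tau$, the matrix $P_m$ is independent of $\cL_{m-1}$. Therefore
\[
\E_\tau\Tr(\cL_{M+1}^\top\cL_{M+1})^r
\le C_rd(M+2)\prod_m\big(1+C_r\|\E_\tau P_m\|_\op\big)\le C_rd^2e^{C_rT}.
\]
Taking $r$ large proves the first claim, and the second follows from
\eqref{eq:slice}. For the third, write $f(\xi)=f(0)+A\xi$ in \eqref{eq:gram}, with
$A$ adapted by the mean value formula, and note that $Q=J[0]$.
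\end{proof}

\subsection{Removing one site}

From now on $A_a=\D f_a(\xi_a)$ and $J=J[A]$, unless indicated otherwise. Fix a site
$v$ and let $\z$ be the corresponding row or column of $\X$. A superscript $\circ$
denotes the system in which $\z$ is replaced by zero. That system is independent of
$\z$, and $Q^\circ,J^\circ$ do not couple $v$ to any other site. Put $\omega_a=1$ for
$a\in v$ and $\omega_a=d^{-1/2}$ otherwise, so that $\|\omega\|_*\le C$.

The kernel $\Delta=Q-Q^\circ$ satisfies
\begin{equation}\label{eq:Delta}
\Delta_{ab}\prec\omega_a\omega_b,\qquad
(\Delta y)_a\prec\omega_a,\qquad(\Delta^\top y)_a\prec\omega_a,
\end{equation}
for any family $y$ that is supported on one slice, is independent of $\z$, and has
$\|y\|\prec\sqrt d$ and entry $\prec1$ at site $v$. Indeed, if $v=i$, then
$\Delta_{ab}=Q_{ab}$ when $a\in i$ or $b\in i$, and $\Delta_{ab}=0$ otherwise. By
\eqref{eq:LDE}, $\x_a^\top\z\prec d^{-1/2}$ for $a\notin i$, and
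$\z^\top\sum_{b\notin i,\,m_b<m_a}\x_b\otimes y_b\prec1$. If $v=j$, then
$\Delta_{ab}=(\x_a)_j(\x_b)_j\1\{m_a>m_b\}$, except that $\Delta_{ab}=0$ when both
nodes are at $j$. Here $(\x_a)_j\prec\omega_a$, and
$\sum_{m_b<m_a}(\x_b)_jy_b\prec1$ by \eqref{eq:LDE}. The transpose is treated in
the same way.

\begin{lem}\label{lem:cavity}
For all nodes $a$, we have $\xi_a\prec1$ and $\xi_a-\xi_a^\circ\prec\omega_a$.
\end{lem}
\begin{proof}
{\bf Step 1: Bound in $\|\cdot\|_*$.} For $a\in v$ we have $\xi_a^\circ\prec1$. It is
zero for a sample, while a decoupled coordinate evolves under $g$ alone and is
bounded by Gr\"onwall's inequality. By \eqref{eq:gram},
\[
\xi-\xi^\circ=\Delta\big(y^{\rm in}-\tau f(\xi^\circ)\big)-Q\tau\bar A(\xi-\xi^\circ)
\]
for an adapted $\bar A$. The first term is $\prec\omega$ by \eqref{eq:slice} and
\eqref{eq:Delta}, so Lemma \ref{lem:response} gives $\|\xi-\xi^\circ\|_*\prec1$. Hence
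$\xi_a\prec1$ for $a\in v$. As $v$ is arbitrary, $\xi_a\prec1$ at every node, and
then also $\xi_a^\circ\prec1$.

{\bf Step 2: Linear response.} On the nodes outside $v$ we have
$\xi-\xi^\circ=r-Q^\circ\tau(f(\xi)-f(\xi^\circ))$, where
\[
r_a=-\sum_{b\in i}Q_{ab}\tau_bf_b(\xi_b)\quad\text{if }v=i,\qquad
r_a=(\x_a)_j\,\theta_j^{m_a-1}\quad\text{if }v=j .
\]
We claim that $u=r-J^\circ\tau A^\circ r$ satisfies $u_a\prec d^{-1/2}$ outside $v$.
If $v=i$, then for each $b\in i$, the entry
$[(\Id-J^\circ\tau A^\circ)Q_{\cdot b}]_a$ is a linear function of $\z$ whose
coefficients are independent of $\z$ and have norm $\prec1$. The claim follows from
\eqref{eq:LDE} and Step 1.

If $v=j$, then $r_a\prec d^{-1/2}$ and
$(J^\circ\tau A^\circ r)_a=\sum_{i,m}z_i\,c_{i,m}\theta_j^{m-1}$. The matrices
$c_{i,m}$ are independent of $\z$, and $\bar c_i=\sum_m\|c_{i,m}\|_\op$ satisfies
$\sum_i\bar c_i^2\prec1$ by Lemma \ref{lem:response}. Decompose
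\[
\theta_j^m=\zeta^m-\sum_{i'}z_{i'}\sum_{m'\le m}\tau_{i'}^{m'}
f_{i'}(\xi^\circ_{(i',m')}).
\]
The second part contributes a quadratic form in $\z$ whose $(i,i')$ coefficient is
$\prec\bar c_i$. This is $\prec d^{-1/2}$ by \eqref{eq:LDE}. The first part starts at
$\theta_j^0$ and has increments
$-h_mg(\theta_j^{m-1})-\sum_iz_i\tau_i^m[f_i(\xi_{(i,m)})-f_i(\xi^\circ_{(i,m)})]$.
Its total variation is therefore $\prec1+\|\z\|\,\|\xi-\xi^\circ\|_*\prec1$. Since
$\sum_iz_i\sum_{m>m'}c_{i,m}\prec d^{-1/2}$ uniformly in $m'$, summation by parts
proves the claim.

{\bf Step 3: Remainder.} Outside $v$, let $e=\xi-\xi^\circ-u$ and
$\varrho=f(\xi^\circ+u)-f(\xi^\circ)-A^\circ u$. Then $\varrho_a\prec1/d$, and
$e=-Q^\circ\tau(\hat Ae+\varrho)$ for an adapted $\hat A$. Lemma
\ref{lem:response}, applied to $\X^\circ$ and $\hat A$, gives
$\|e\|_*\prec\|\varrho\|_*\prec d^{-1/2}$.
\end{proof}

\subsection{Diagrams}\label{sec:diagrams}

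\begin{defi}
A \emph{diagram} has boundedly many vertices, ports and edges. Each port belongs to
a vertex, and each edge joins two ports. A vertex carries a site $v$, which is
summed over. A port of that vertex carries a step $m$, which is either fixed or
summed with weight $\tau_v^m$, and so determines a node $(v,m)$. The value of the
diagram is the resulting sum of the product of the following factors.
\begin{itemize}
\item For an edge from node $a$ to node $b$, an entry of $J_{ab}$. We also allow the
kernel $\tilde J=J[\tilde A]$, where $\tilde A$ is $A$ set to zero at one prescribed
sample.
\item For a vertex, a deterministic \emph{coefficient} $O_\prec(1)$, which may depend
on its site and steps, times a product of boundedly many entries of $\xi_a$ and of
derivatives of $f_v,\psi_v$ evaluated at its nodes.
\end{itemize}
The \emph{order} is that of the highest derivative in the vertex factors, and is at
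most $5$. A vertex is \emph{pinned} at $v$ if its coefficient vanishes at all other
sites. A \emph{combination} is a linear combination of diagrams whose scalars
depend only on $\tau$ and have absolute sum $\prec1$.
\end{defi}

Connectivity refers to the graph on the vertices, and the value of a diagram is the
product of the values of its components. Vertices pinned at the same site may be
merged. A summed port at a pinned vertex may be made fixed by passing to a
combination. The observable $\Psi$ is a diagram with one vertex.

We need the following inequality \cite[Theorem 11 and Lemma 15]{MS12}. Let a
two-edge-connected multigraph, possibly a single vertex with loops, carry matrices
$B_e$ on its edges and vectors $b_o$ on its vertices. Choose two vertices, possibly
equal. Let $\mathsf U_{vv'}$ be the sum of the product of all edge and vertex entries
over the labelings in which the chosen vertices have labels $v,v'$. Then
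\begin{equation}\label{eq:MS}
\|\mathsf U\|_\op\le\prod_e\|B_e\|_\op\prod_o\|b_o\|_\infty .
\end{equation}
(In \cite{MS12}, encode $b_o$ as a diagonal loop. If the chosen vertices coincide,
join that vertex to a new one by two identity edges.)

\begin{lem}\label{lem:diagram}
A connected diagram is $\prec d$. If it has a pinned vertex, it is $\prec1$.
\end{lem}
\begin{proof}
By \eqref{eq:slice} we may assign each port to a slice. The diagram becomes a graph
sum over sites. Its edge matrices have norm $\prec1$ by Lemma \ref{lem:response},
and its coefficients are independent of $\X$. Choose a root, and let $U$ be the
vector obtained by leaving the site of the root unsummed. We prove, by induction on
the number of edges, that for every removed site $v$,
\begin{equation}\label{eq:good}
\|U\|_\infty\prec1,\qquad\|U-U^\circ\|\prec1 .
\end{equation}
This implies the lemma. Vertex factors satisfy \eqref{eq:good} by Lemma
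\ref{lem:cavity}, and \eqref{eq:good} is preserved by entrywise products. Also
$A_a-A_a^\circ\prec\omega_a$. We write the argument for edges $J$. It is the same
for $\tilde J$ and for transposes.

{\bf Step 1: Crossing a bridge.} Let $W$ be a rooted graph sum satisfying
\eqref{eq:good}, regarded as a family supported on one slice. Put $u=JW^\circ$ and
$u^\circ=J^\circ W^\circ$. Then $\|u^\circ\|_*\prec\sqrt d$, and $u_a^\circ\prec1$ for
$a\in v$ because $J^\circ$ does not couple $v$ to other sites. The resolvent identity
\begin{equation}\label{eq:resolvent}
J-J^\circ=(\Id-J\tau A)\,\Delta\,(\Id-\tau A^\circ J^\circ)-J\tau(A-A^\circ)J^\circ
\end{equation}
gives
\[
u-u^\circ=(\Id-J\tau A)\,\Delta\,(W^\circ-\tau A^\circ u^\circ)
-J\tau(A-A^\circ)u^\circ .
\]
By \eqref{eq:slice} and \eqref{eq:Delta},
$\Delta(W^\circ-\tau A^\circ u^\circ)\prec\omega$. Moreover
$\|(A-A^\circ)u^\circ\|_*\prec1$. Hence $\|u-u^\circ\|_*\prec1$, and so
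$\|JW-J^\circ W^\circ\|_*\prec1$. In particular $(JW)_a\prec1$ for $a\in v$. Since $v$
is arbitrary, each restriction of $JW$ to a slice satisfies \eqref{eq:good}.

{\bf Step 2: The component of the root.} Consider the two-edge-connected component
of the root. By Step 1 and the induction hypothesis, each bridge leaving it,
together with everything beyond that bridge, acts as a vertex vector satisfying
\eqref{eq:good}. Then \eqref{eq:MS}, with both chosen vertices at the root, gives
$\|U\|_\infty\prec1$.

Expand $U-U^\circ$ by replacing one factor at a time. If the replaced factor is a
vertex vector $b_o$, the term is $\mathsf U(b_o-b_o^\circ)$, where the chosen vertices
are the root and $o$. Its norm is $\prec1$ by \eqref{eq:MS}. If it is an edge matrix,
then $\|B_e-B_e^\circ\|_\sF\prec1$ by \eqref{eq:resolvent} and the first bound in
\eqref{eq:Delta}. A singular value decomposition
$B_e-B_e^\circ=O\diag(s)O'$ subdivides this edge by a new vertex carrying the vector
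$s$, with $\|s\|\prec1$. The graph remains two-edge-connected, so the preceding
bound applies.
\end{proof}

We next record how diagrams are differentiated. Write
$\partial_{ij}=\partial/\partial x_{ij}$, and $\hat a=(j,m_a)$ for $a\in i$.
Differentiating \eqref{eq:gram} and the equation for $J$ gives
\begin{gather*}
\partial_{\tau_b}\xi_a=-J_{ab}f_b(\xi_b),\qquad
\partial_{\theta_j^0}\xi_a=J_{a,(j,0)},\qquad
\partial J=-J\,\partial(\tau A)\,J\quad
\text{for }\partial=\partial_{\tau_b},\partial_{\theta_j^0},\\
\partial_{ij}\xi_a=\1_{a\in i}\,\xi_{\hat a}
-\sum_{b\in i}\tau_b\big(J_{a\hat b}f_b(\xi_b)+J_{ab}A_b\xi_{\hat b}\big),
\end{gather*}
and
\begin{equation}\label{eq:dJ}
\partial_{ij}J_{ac}=\1_{a\in i}J_{\hat ac}+\1_{c\in i}J_{a\hat c}
-\sum_{b\in i}\tau_b\big(J_{a\hat b}A_bJ_{bc}+J_{ab}A_bJ_{\hat bc}\big)
-\big(J\tau(\partial_{ij}A)J\big)_{ac}.
\end{equation}
Here $\partial A_b=\D^2f_b(\xi_b)[\partial\xi_b]$, and \eqref{eq:dJ} holds also for
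$(\tilde J,\tilde A)$. Thus an $r^\text{th}$ derivative of $\Psi$ has order at most
$r$, and we obtain two rules.
\begin{enumerate}
\item[(R1)] The derivatives $\partial_{\tau_b}$ and $\partial_{\theta_j^0}$ turn a
connected diagram into a sum of connected diagrams, which keep the old pins and are
also pinned at the site of $b$, or at $j$. The derivative
$\partial_{h_m}=\sum_j\partial_{\tau_{(j,m)}}$ preserves connectedness and the old
pins.
\item[(R2)] The derivative $\partial_{ij}$ turns a connected diagram into a
combination of diagrams in which every component is pinned at $i$ or at $j$. The
index $j$ enters only through these pins. So after merging them, a sum over $j$ with
bounded deterministic coefficients simply unpins the merged vertex.
\end{enumerate}

Write $\E_i$ for expectation over the row $\x_i$. The next lemma shows that the
interaction between two distinct sites is small on average.

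\begin{lem}\label{lem:twopins}
Suppose that $\x_i$ is Gaussian. Let $U$ be a connected diagram of order at most $4$,
with edges $J$, that has vertices pinned at $i$ and at a site $v\ne i$. Then
$\E_iU\prec1/d$ and $\E_iU^2\prec1/d$.
\end{lem}
\begin{proof}
Merging two copies of $U$ at $i$ shows that $U^2$ is a diagram of the same kind, so it
suffices to bound $\E_iU$. Let $\tilde A$ be $A$ set to zero at sample $i$, and
$P=\tau(A-\tilde A)$. Then $J=\tilde J-\tilde JPJ=\tilde J-JP\tilde J$, whence
\[
J=\tilde J-\tilde J(P-PJP)\tilde J .
\]
Substitute this for every edge. Split the sum at each vertex according to whether
its site equals $i$, and merge all vertices pinned at $i$ into one vertex $o$, whose
ports we make fixed. This reduces the claim to a connected diagram in which no
vertex other than $o$ takes the value $i$, and all edges are $\tilde J$ except for
loops at $o$.

Choose a simple path from $o$ to the vertex pinned at $v$. Its first edge satisfies
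$\tilde J_{(i,m),b}=\sum_jx_{ij}\tilde J_{(j,m),b}$, or the transposed identity. Thus
$U=\sum_jx_{ij}U_j$, where in $U_j$ the path starts at a new vertex pinned at $j$.
Gaussian integration by parts gives
\[
\E_iU=\frac1d\,\E_i\sum_j(d\,\E x_{ij}^2)\,\partial_{ij}U_j .
\]
For an edge of the path, only the last term of \eqref{eq:dJ} is non-zero, because its
endpoints avoid $i$ and $\tilde A$ vanishes at $i$. That term subdivides the edge and
does not cut it. Hence, in each diagram of $\partial_{ij}U_j$, the merged vertex at $j$
is still connected to the vertex pinned at $v$, and by (R2) any other component is
pinned at $i$. After summing over $j$, every component is therefore still pinned, and
the sum is $\prec1$ by Lemma \ref{lem:diagram}.
\end{proof}

\subsection{Local changes and concentration}

A \emph{local change} at a site is one of the following: resampling $(\x_i,\eps_i)$;
resampling the mark of coordinate $j$; or adding $i$ to, or removing it from, one
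batch.
\begin{enumerate}
\item[(R3)] A local change at $v$ alters a connected diagram $U$ of order at most $4$
by a bounded sum of integrals, over admissible systems, of combinations of connected
diagrams which keep the pins of $U$ and are also pinned at $v$. In particular, it
alters $U$ by $O_\prec(1)$.
\end{enumerate}
For the last two kinds of change, interpolate linearly and use (R1). For the first,
scale all the $\tau_i^m$ to zero using (R1), and then discard the terms in which some
vertex is at $i$. These form a bounded sum of diagrams pinned at $i$. What remains
does not depend on $(\x_i,\eps_i)$. We denote it by $U^{(i)}$, and note that
$U-U^{(i)}$ also has the form stated in (R3).

\begin{lem}\label{lem:conc}
Suppose that the marks are independent. Suppose that $\tau_i^m$ is a deterministic
multiple of $\1\{i\in S^m\}$, where each batch $S^m$ is a uniform subset of given size,
or a union of independent such subsets of fixed disjoint blocks. If every local change
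alters a random variable $U$ by $O_\prec(B)$, with $B$ deterministic, then
$U-\E U\prec B\sqrt d$. In particular, $U-\E U\prec\sqrt d$ for a connected diagram of
order at most $4$.
\end{lem}
\begin{proof}
Reveal the pairs $(\x_i,\eps_i)$, the marks of the coordinates, and the members of the
batches, one at a time. There are $O(Td)$ stages. Two possible values of the next
member of a batch can be coupled by transposing them in the rest of that batch, so that
the two batches differ by at most one replacement. Thus each martingale increment is
$\prec B$, and Burkholder's inequality applies.
\end{proof}

\section{Approximate additivity}\label{sec:B}

For real random variables $Y,Y'$ define
\[
\dist(Y,Y')=\sup\Big\{|\E F(Y)-\E F(Y')|:\
F\in C^4,\ \|F^{(r)}\|_\infty\le d^{-(r-1)/2}\text{ for }1\le r\le4\Big\}.
\]
The identity function is allowed, so $|\E Y-\E Y'|\le\dist(Y,Y')$.

A \emph{schedule} consists of times $s_1<\cdots<s_M$, with $M\le CTd$, together with
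$\kappa_m\ge0$ \emph{slots} and a \emph{mass} $\rho_m\ge0$ at each time $s_m$. It defines
the system with
\[
\tau_i^m=\bar\eta^{s_m}\1\{i\in S^m\},\qquad h_m=\bar\eta^{s_m}\rho_m,
\]
where the $S^m$ are independent uniform subsets of size $\kappa_m$. The state observed
at time $t$ is the one reached after all steps with $s_m\le t$. For $\delta\ge1/n$, the
schedule $\mathfrak s(n,\delta)$ places slot number $r\le nT$ at time
$\delta\lceil r/(n\delta)\rceil$, and the Lebesgue mass at $s\in(0,T]$ at time
$\delta\lceil s/\delta\rceil$. Up to time $T$, SGD is the schedule
$\mathfrak s(n,\kappa/n)$.

In this section the marks are independent. We write $\Psi(n,d,\delta)$ for the observable
with schedule $\mathfrak s(n,\delta)$ and i.i.d.\ $\cN(0,1/d)$ data entries. The main
result of the section is the following.

\begin{lem}\label{lem:split}
Fix an integer $L\ge2$, on which constants may depend. Suppose that
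$0\le n-Ln'\le2L$, $0\le d-Ld'\le2L$, and $1/n\le\delta\le c/T$ for a small constant $c$.
Suppose that the marks of the first $Ln'$ samples and $Ld'$ coordinates consist of $L$
independent copies of the marks of a system of size $(n',d')$. Then
\[
\dist\big(\Psi(n,d,\delta),\ \Psi_1+\cdots+\Psi_L\big)\prec1,
\]
where $\Psi_1,\ldots,\Psi_L$ are independent copies of $\Psi(n',d',\delta\vee(1/n'))$.
\end{lem}

Before proving it, we compare different data laws and different schedules.

\subsection{Reduction to Gaussian data}

\begin{lem}\label{lem:univ}
Let $\Psi$ have schedule $\mathfrak s(n,\kappa/n)$ and data satisfying Assumption
\ref{asp:data}. There is a deterministic $b\prec\mu_3\sqrt d$ such that
$\dist(\Psi-b,\Psi(n,d,\kappa/n))\prec1$.
\end{lem}
\begin{proof}
We use the form of Lindeberg's method in \cite{KY17}. Let $\E_s$ denote expectation when
each entry independently has its original law with probability $s$, and is Gaussian
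otherwise. The derivative in $s$ of an expectation is the sum, over $(i,j)$, of the effect
of exchanging the two laws at that entry. By (R2) and Lemma \ref{lem:diagram},
$\partial_{ij}^r\Psi\prec1$ for $1\le r\le4$. Expand to third order around $x_{ij}=0$, and
then restore $x_{ij}$ in the third derivative. Each entry contributes an error
$O_\prec(d^{-2})$. So for a constant $b$,
\[
\frac{\d}{\d s}\E_sF(\Psi-b)=\frac16\,\E_s\big[F'(\Psi-b)\,\Theta\big]+O_\prec(1),
\qquad\Theta=\sum_{i,j}(\E x_{ij}^3)\,\partial_{ij}^3\Psi\prec\mu_3\sqrt d,
\]
where $\E x_{ij}^3$ refers to the original law. The terms containing $F''$ or $F'''$ are
included in the error, since they total $O_\prec(d^2\cdot d^{-3/2}\cdot d^{-1/2})$.

We claim that $\Theta-\E_s\Theta\prec1$. After merging pins, $\partial_{ij}^3\Psi$ is a bounded
sum of terms of two kinds. In the first kind, $i$ and $j$ are connected. The sum over $j$
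then leaves a pinned diagram, and the total contribution to $\Theta$ is
$O_\prec(d^{-1/2})$. The second kind has the form
$\sum_{\mathbf m}\tau_i^{\mathbf m}U_i^{\mathbf m}W_j^{\mathbf m}$. Here $\mathbf m$ is a tuple
of steps, $\tau_i^{\mathbf m}$ is the product of the corresponding $\tau_i^m$, and
$U_i^{\mathbf m},W_j^{\mathbf m}$ are connected and pinned at $i$ and $j$ respectively. By
Lemmas \ref{lem:diagram} and \ref{lem:conc}, the sum
$B_i^{\mathbf m}=\sum_j(\E x_{ij}^3)W_j^{\mathbf m}$ has mean $O_\prec(d^{-1/2})$ and differs
from its mean by $O_\prec(1/d)$. Replacing it by its mean changes $\Theta$ by $O_\prec(1)$.
What is left, summed over $i$ and $\mathbf m$, is $d^{-1/2}$ times a connected diagram. Lemma
\ref{lem:conc} now proves the claim.

With $b(s)=\frac16\int_0^s\E_r\Theta\,\d r$, it follows that
$\frac{\d}{\d s}\E_sF(\Psi-b(s))\prec1$. Take $b=b(1)$.
\end{proof}

The data are Gaussian in the rest of this section. If $U$ is as in Lemma
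\ref{lem:twopins} and $Y-\Psi^{(i)}\prec1$, then
$F'(Y)=F'(\Psi^{(i)})+O_\prec(d^{-1/2})$. The two bounds of that lemma therefore give
\begin{equation}\label{eq:key}
\E_i[F'(Y)\,U]\prec1/d .
\end{equation}
Here $U$ and $\Psi$ may belong to different admissible systems with the same $\X$.

The \emph{insertion effect} $\ell_i$ at step $m$ is the change in $\Psi$ when $\tau_i^m$ is
increased by $\bar\eta^{s_m}$. By (R1), it is an integral of connected diagrams pinned at
$i$, and so $\ell_i\prec1$.

\subsection{Changing the schedule}

Call a schedule \emph{$\delta$-regular} if it has at most $nT$ slots, places slot $r$ within
$\delta$ of $r/n$, and places the Lebesgue mass at each $s\in(0,T]$ within $\delta$ of $s$.

\begin{lem}\label{lem:retime}
Let $1/n\le\delta\le1/10$, and let $\Psi,\Psi'$ arise from two $\delta$-regular schedules with
the same number of slots.
\begin{enumerate}[(a)]
\item If the schedules differ only in the time of one slot, then $\dist(\Psi,\Psi')\prec1$. If
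that slot does not cross an observation time, then $\dist(\Psi,\Psi')\prec\delta$.
\item In general, $\dist(\Psi,\Psi')\prec d\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
By adding empty steps, we may assume that the schedules have the same times. A window of
length $2\delta$ contains $O(n\delta)$ slots and mass $O(\delta)$.

(a) Let $\Psi_0$ be the observable without the slot, and let $\ell_i,\ell_i'$ be the insertion
effects at its two positions. Then $\Psi$ has the law of $\Psi_0+\ell_i$, with $i$ uniform
outside the existing batch, and similarly for $\Psi'$. This gives the first bound. Taking $i$
uniform on all of $[n]$ changes $\E[F(\Psi_0+\ell_i)-F(\Psi_0)]$ by $O_\prec(\delta)$. It remains
to bound
\[
\frac1n\sum_i\E\big[F'(Y_i)(\ell_i-\ell_i')\big],\qquad\text{where }Y_i=\Psi_0^{(i)}+O_\prec(1).
\]
Scale to zero all the other updates in the window between the two positions, endpoints
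included: first the $h_m$, and then the samples one at a time in a fixed order. Once this is
done, the state is constant across the window apart from the inserted update. So
$\ell_i-\ell_i'$ comes only from the difference of the two learning rates, and is
$O_\prec(\delta)$.

By (R1), removing the $h_m$ changes $\ell_i$ and $\ell_i'$ by $O_\prec(\delta)$. Removing the
existing visits of sample $i$ costs $O_\prec(1)$ each, and there are $O(\delta)$ of them on
average over $i$. Removing a visit of a sample $i'\ne i$ contributes an integral of connected
diagrams pinned at $i$ and $i'$. This costs $O_\prec(1/d)$ by \eqref{eq:key}, and there are
$O(n\delta)$ such visits. The total is $O_\prec(\delta)$.

(b) Move the slots one at a time. Only $O(n\delta)$ of them cross an observation time, so the
cost is $O_\prec(d\delta)$ by (a). Then move the mass. Transferring mass from step $m$ to step
$m'$ changes $\Psi$ at the rate
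$\bar\eta^{s_{m'}}\partial_{h_{m'}}\Psi-\bar\eta^{s_m}\partial_{h_m}\Psi$, which is $\prec d$.
This bound suffices for the mass $O(\delta)$ that crosses an observation time. Otherwise, scale
to zero all updates in the window from $m$ to $m'$. By (R1) and Lemma \ref{lem:diagram}, this
changes each of the two derivatives by $O_\prec(d\delta)$, after which they are equal. The rate
is therefore $\prec d\delta$, and the total mass is $T$.
\end{proof}

\subsection{Splitting the system}

\begin{proof}[Proof of Lemma \ref{lem:split}]
We make a sequence of modifications, each of total cost $O_\prec(1)$ in $\dist$.

{\bf Step 1: Divisibility.} If $\delta<1/n'$, Lemma \ref{lem:retime}(b) lets us replace $\delta$
by $1/n'$. So assume $\delta\ge1/n'$. We pass to the schedule obtained from
$\mathfrak s(n',\delta)$ by multiplying each batch size by $L$. This deletes the last $O(T)$
slots, and replaces $r/n$ by $\lceil r/L\rceil/n'=r/n+O(T/n)$ in the rule for placing slot $r$.
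Hence only $O(T^2/\delta)$ slots move, and only $O(T)$ cross an observation time. The cost is
$O_\prec(1)$ by Lemma \ref{lem:retime}(a), applied with $CT\delta$ in place of $\delta$.

Next, step by step, replace each visit to one of the last $n-Ln'$ samples by a uniform choice
among the first $Ln'$ samples not yet in that batch. Then delete the unused samples. This takes
$O_\prec(1)$ local changes, and leaves uniform batches in $[Ln']$.

Finally, change the variances of the data entries to $1/(Ld')$ in the first $Ld'$ columns and to
zero in the others. The absolute changes in variance sum to $O(1)$, and
$\partial_{ij}^2F(\Psi)\prec1$, so Gaussian interpolation bounds the cost by $O_\prec(1)$. The
decoupled coordinates contribute $O_\prec(1)$ to $\Psi$, and we delete them.

We may now assume that $n=Ln'$, $d=Ld'$, and every batch size is a multiple of $L$. Divide the
samples and the coordinates into $L$ blocks each, according to the copies of the marks.

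{\bf Step 2: Making $\X$ block diagonal.} Group the samples into $n'$ tuples
$(i_1,\ldots,i_L)$ of corresponding members of the blocks. Treating one tuple at a time, give
$x_{i_lj}$ the variance
\[
\frac{1+s\,c_j^l}{d},\qquad c_j^l=L\,\1\{j\text{ is in block }l\}-1,
\]
and increase $s$ from $0$ to $1$. Throughout, the law of the system is invariant under
simultaneous permutations of the sample blocks and the coordinate blocks. With
$H(s)=\E F(\Psi)$, Gaussian interpolation gives
\[
H'(s)=\E\,\cD F(\Psi),\qquad H''(s)=\E\,\cD^2F(\Psi),\qquad
\cD=\frac1{2d}\sum_{l,j}c_j^l\,\partial_{i_lj}^2 .
\]
At $s=0$ the samples $i_1,\ldots,i_L$ are exchangeable. Since $\sum_lc_j^l=0$, it follows that
$H'(0)=0$.

By (R2), $\cD^2F(\Psi)$ is a sum of terms $d^{-2}F^{(r)}(\Psi)U$, where $U$ is a combination of
diagrams of order at most $4$. In each diagram, an unpinned component must contain one of the
two vertices that carry the summed coordinates $j,j'$. If there is at most one unpinned
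component, the diagram is $\prec d$ by Lemma \ref{lem:diagram}. If there are two, each has the
form $\sum_jc_j^lW_j$, where $W_j$ has no pin other than $j$. By the block symmetry, the mean
of the sum of $W_j$ over a block is the same for all blocks. So $\sum_jc_j^lW_j$ has mean zero,
and is $\prec\sqrt d$ by Lemma \ref{lem:conc}, uniformly in its fixed steps. The diagram is again
$\prec d$.

Thus $H''\prec1/d$ and $H(1)-H(0)\prec1/d$. The cost for all $n'$ tuples is $O_\prec(1)$. The matrix
$\X$ is now block diagonal, with $\cN(0,1/d')$ entries in each block.

{\bf Step 3: Balancing the batches.} The blocks still interact through the number of samples that
each contributes to a batch. We balance these numbers one step at a time, which preserves the block
symmetry. Fix a step with batch size $L\kappa'$, where $\kappa'\ge1$, and note that
$L\kappa'\le n'/2$. For $B\in\Z_{\ge0}^L$ with sum at most $L\kappa'$, let $\E^B$ denote expectation
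when this batch consists of $B_l$ uniform samples from block $l$. Let $H(B)=\E^BF(\Psi)$. The actual
vector of counts $N$ is multivariate hypergeometric, with mean $N^0=(\kappa',\ldots,\kappa')$. We will
show that
\begin{equation}\label{eq:balance}
\E H(N)-H(N^0)\prec\kappa'/d .
\end{equation}
The sum of these bounds over all steps is $O_\prec(1)$. Once every batch is balanced, the blocks are
independent systems with schedule $\mathfrak s(n',\delta)$, so this will prove the lemma.

Let $\bar\ell_l$ be the average of the insertion effects $\ell_i$ at this step, over the samples of
block $l$ outside the batch. We first show that
\begin{equation}\label{eq:ellbar}
\E^B(\bar\ell_l-\bar\ell_{l'})^2\prec d^{-1/2}+\|B-N^0\|_1^2/d^2 .
\end{equation}
Let $\tilde\ell_l$ be the same average of $\E_i\ell_i$. For $i\ne i'$, (R3) and Lemma
\ref{lem:twopins} give $\E_i(\ell_{i'}-\ell_{i'}^{(i)})^2\prec1/d$, where $\ell_{i'}^{(i)}$ does not
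depend on $\x_i$. Hence, given the marks and batches, the covariance of $\ell_i-\E_i\ell_i$ and
$\ell_{i'}-\E_{i'}\ell_{i'}$ is $\prec d^{-1/2}$. Therefore
$\E^B(\bar\ell_l-\tilde\ell_l)^2\prec d^{-1/2}$. By the same two results, a local change at a site
other than $i$ alters $\E_i\ell_i$ by $O_\prec(1/d)$. Each single term contributes $O_\prec(1/d)$ to
the average, so every local change alters $\tilde\ell_l$ by $O_\prec(1/d)$. Lemma \ref{lem:conc} gives
$\tilde\ell_l-\E^B\tilde\ell_l\prec d^{-1/2}$. Removing and adding samples one at a time gives
$\E^B\tilde\ell_l-\E^{N^0}\tilde\ell_l\prec\|B-N^0\|_1/d$. By symmetry, $\E^{N^0}\tilde\ell_l$ does not
depend on $l$. This proves \eqref{eq:ellbar}.

Now insert two distinct uniform samples $i,i'$, from blocks $l_1,l_2$ and outside the batch. The
observable becomes $\Psi+\ell_i+\ell_{i'}+\ell_{ii'}$, where by (R1) the term $\ell_{ii'}$ is an integral
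of connected diagrams pinned at $i$ and $i'$. By \eqref{eq:key}, dropping $\ell_{ii'}$ changes the
expectation of $F$ by $O_\prec(1/d)$. Since $|F'''|\le1/d$, a Taylor expansion then gives
\[
H(B+\e_{l_1}+\e_{l_2})-H(B+\e_{l_1})-H(B+\e_{l_2})+H(B)
=\E^B\big[F''(\Psi)\,\bar\ell_{l_1}\bar\ell_{l_2}\big]+O_\prec(1/d).
\]
Call a vector $\e_l-\e_{l'}$ a \emph{transfer}. Take two transfers $\alpha_r=\e_{l_r}-\e_{l_r'}$,
$r=1,2$, and put $B'=B+\e_{l_1'}+\e_{l_2'}$. The signed sum of four copies of the last identity, together
with \eqref{eq:ellbar} and $|F''|\le d^{-1/2}$, gives
\begin{align}
&H(B'+\alpha_1+\alpha_2)-H(B'+\alpha_1)-H(B'+\alpha_2)+H(B')\notag\\
&\qquad=\E^B\big[F''(\Psi)(\bar\ell_{l_1}-\bar\ell_{l_1'})(\bar\ell_{l_2}-\bar\ell_{l_2'})\big]
+O_\prec(1/d)\prec\frac1d+\frac{\|B-N^0\|_1^2}{d^{5/2}} .\label{eq:second}
\end{align}
For a transfer $\alpha$, symmetry gives $H(N^0+\alpha)=H(N^0-\alpha)$. So \eqref{eq:second}, with
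$B'=N^0-\alpha$ and $\alpha_1=\alpha_2=\alpha$, shows that $H(N^0+\alpha)-H(N^0)\prec1/d$.

Let $R=\|N-N^0\|_1$. Write $N-N^0$ as a sum of $R/2$ transfers, each from a block with a deficit to a
block with a surplus, so that all intermediate counts are non-negative. Telescoping expresses
$H(N)-H(N^0)$ as $R/2$ first differences at $N^0$, plus at most $R^2$ second differences
\eqref{eq:second} with $\|B-N^0\|_1\le R$. Hence
\[
H(N)-H(N^0)\prec R^2/d+R^4/d^{5/2}.
\]
The hypergeometric law satisfies $\E R^2\le C\kappa'$ and $\E R^4\le C\kappa'^2$, which proves
\eqref{eq:balance}.
\end{proof}

\section{Proofs of the main theorems}

By the discussion of the cutoff in Appendix \ref{sec:A}, moments of $\Phi$ conditional on $\cE$ agree
with moments of $\Psi/d$ up to $O_\prec(d^{-D})$ for every $D$.

\begin{proof}[Proof of Theorem \ref{thm:rate}(a)]
The bound \eqref{eq:fluct} is Lemma \ref{lem:conc} for $U=\Psi$. For \eqref{eq:bias}, set
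$(n_l,d_l)=(2^ln,2^ld)$, and give the system of this size $2^l$ independent copies of the original marks.
Assumption \ref{asp:data} holds for every $l$ with the same constants. Put
\[
\Phi_l=\Psi(n_l,d_l,1/n_l)/d_l,\qquad\mathfrak m_l=\E\Phi_l .
\]
Thus $\Phi_l$ is the observable of single-sample SGD on Gaussian data. Lemma \ref{lem:split} with $L=2$
gives
\begin{equation}\label{eq:cauchy}
|\mathfrak m_{l+1}-\mathfrak m_l|\le Ce^{CT}\Lambda^cd_l^{-1+\iota}.
\end{equation}
So $\mathfrak m_l$ converges to a limit $\mathfrak m_\infty$, and $\mathfrak m_0-\mathfrak m_\infty\prec1/d$.

To identify the limit, keep $n,d,T$ fixed and let $l\to\infty$. By the strong law of large numbers, the
empirical laws of the marks converge in every Wasserstein distance to the laws that define $\MF$. So
Theorem \ref{thm:FW} applies. By \eqref{eq:cauchy} for even powers of the norm as test functions, the
expected empirical moments of every order are bounded in $l$. Together these give $\Phi_l\to\MF$ in
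probability. Since $\Phi_l-\mathfrak m_l\to0$ in probability by Lemma \ref{lem:conc}, we conclude that
$\mathfrak m_\infty=\MF$.

If $\kappa/n\le1/10$, Lemmas \ref{lem:univ} and \ref{lem:retime}(b) give
\begin{equation}\label{eq:first}
\E\Psi/d-\mathfrak m_0\prec\frac\kappa n+\frac{\mu_3}{\sqrt d},
\end{equation}
where we used $1/d\le C\kappa/n$. If $\kappa/n>1/10$, then \eqref{eq:first} holds because both terms on the
left are $\prec1$. This proves \eqref{eq:bias}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}(b)]
Mollify $f,g,\psi,\phi$ at a scale $s\in(0,1]$ in all arguments other than $\eps$, and mark the resulting
objects with a hat. The mollified system is admissible with $\Lambda=Cs^{-5}$, and
$\|f_v-\hat f_v\|_\infty\le Cs$. By \eqref{eq:gram}, there is an adapted $\bar A$ with
\[
\xi-\hat\xi=-J[\bar A]\,\tau\,(f-\hat f)(\xi).
\]
Lemma \ref{lem:response} involves only Lipschitz constants. It gives $\|\xi-\hat\xi\|_*\prec s\sqrt d$ and
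$\|\xi\|_*,\|\hat\xi\|_*\prec\sqrt d$, and hence $(\Psi-\hat\Psi)/d\prec s$, with no factor of $\Lambda$.

The concentration bound, \eqref{eq:cauchy} and \eqref{eq:first} concern finite systems only. If one of them
has rate $B\le1$ in the smooth case, then it holds for the original functions with rate $s+s^{-5c}B$, which is
$2B^{1/(1+5c)}$ for $s=B^{1/(1+5c)}$. We choose $s$ separately for each bound and each $l$. The bounds that
replace \eqref{eq:cauchy} are still summable for small $\iota$. Their limit is $\MF$ by concentration and the
Wasserstein-2 convergence in Theorem \ref{thm:FW}. Adding the three errors proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Now $T$ and $\Lambda$ are fixed. Fix also $\beta\in(0,1/2)$.

{\bf Step 1: A recursion for the cumulants.} Suppose that $\dist(Y,Y')\prec1$, and that $Y-\E Y$ and $Y'-\E Y'$
are both $\prec\sqrt d$. Then $\E Y-\E Y'\prec1$. Test against $F(y)=\sqrt d\,P((y-\E Y)/\sqrt d)$, where $P$ is
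$x^r$ smoothly truncated at $|x|=d^\iota$. Up to a factor $Cd^{r\iota}$, this function is allowed in $\dist$.
Taking $\iota$ small shows that the moments, and hence the cumulants, of $(Y-\E Y)/\sqrt d$ and
$(Y'-\E Y')/\sqrt d$ of any fixed order differ by $O(d^{-\beta})$.

By Lemmas \ref{lem:conc} and \ref{lem:univ}, it therefore suffices to treat Gaussian data. For $r\ge2$, let
$c_r(n,d,\delta)$ be the $r^\text{th}$ cumulant of $\Psi(n,d,\delta)/\sqrt d$. It is $\prec1$. Since the marks are
i.i.d., Lemma \ref{lem:split} applies whenever $0\le n-Ln'\le2L$ and $0\le d-Ld'\le2L$, with $d$ large and
$\delta$ small. Cumulants are additive over independent sums, so
\begin{equation}\label{eq:cumulant}
c_r(n,d,\delta)=L^{1-r/2}\,c_r\big(n',d',\delta\vee(1/n')\big)+O(d^{-\beta}).
\end{equation}
We iterate this with $L=2$ along $(n_l,d_l)=(\lfloor2^{-l}n\rfloor,\lfloor2^{-l}d\rfloor)$. As
$n_l/d_l=n/d+O(1/d_l)$, the constants are uniform while $d_l$ exceeds a large constant. For $r\ge3$, iterating
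until $d_l$ has constant order gives
\begin{equation}\label{eq:higher}
|c_r(n,d,\delta)|\le Cd^{-1/2}+C\sum_{l\ge0}2^{-l/2}(2^{-l}d)^{-\beta}\le Cd^{-\beta}.
\end{equation}

{\bf Step 2: Construction of $V$.} Let $v(n,d)=c_2(n,d,1/n)$. By \eqref{eq:cumulant}, the limit
$\lim_{l\to\infty}v(2^ln,2^ld)$ exists and is within $O(d^{-\beta})$ of $v(n,d)$. By \eqref{eq:cumulant} for
general $L$, this limit is unchanged when $(n,d)$ is multiplied by any positive integer. Hence it depends only on
the ratio $n/d$, and we call it $V(n/d)$.

To prove continuity, note first that $v(n+1,d)=v(n,d)+O(d^{-\beta})$, since both are within $O(d^{-\beta})$ of
$v(\lfloor n/2\rfloor,\lfloor d/2\rfloor)$. Let $\gamma_1,\gamma_2$ be rationals in a compact subset of
$(0,\infty)$, at a small distance $s$ from each other. Write them with a common denominator $d\ge1/s$, and halve both
systems until $d_l\le1/s$ for the first time. The accumulated error is $O(s^\beta)$, and the two sample sizes now
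differ by $O(1)$. Thus $|V(\gamma_1)-V(\gamma_2)|\le Cs^\beta$. So $V$ extends to a locally H\"older function on
$(0,\infty)$.

{\bf Step 3: Conclusion.} Let $\delta=\kappa/n\to0$, and halve until $n_l\le1/\delta$ for the first time. The time step
is then $1/n_l$, and $d_l\asymp1/\delta$. Hence
\[
c_2(n,d,\delta)=v(n_l,d_l)+O(\delta^\beta)=V(n_l/d_l)+O(\delta^\beta)=V(n/d)+O(\delta^\beta).
\]
This is the claimed variance estimate. Together with \eqref{eq:higher}, it shows that all cumulants of
$(\Psi-\E\Psi)/\sqrt d$ converge to those of $\cN(0,V(\gamma_\infty))$, which implies convergence in law. Finally, if
$\mu_3=0$ and $\kappa\le n^\alpha$ with $\alpha<1/2$, then \eqref{eq:bias} gives
$\sqrt d\,(\E[\Phi\mid\cE]-\MF)\to0$. This proves \eqref{eq:cltMF}.
\end{proof}

\end{document}
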